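# THE GENERALIZATION ERROR OF A SUPPORT VECTOR MACHINE FROM ONE FIT, IN ANY DIMENSION, UNDER GAUSSIAN FEATURE NOISE

Claude

*Autonomous unpublished manuscript*

*Abstract:* Support vector machines (SVMs) are usually tuned by cross-validation, because their training error is biased in high dimension. We show that a fitted SVM carries its own validation sample. For every distribution, dimension and convex penalty, its non-support vectors obey a Dvoretzky–Kiefer–Wolfowitz inequality with no complexity term. Suppose further that the features are an arbitrary signal plus independent Gaussian noise, with a known lower bound on the noise covariance. One fit then gives a finite-sample confidence interval for the generalization error, of length $O(n^{-\kappa(\delta/\sqrt{\log n})})$. Here $\delta$ is the observed width of the margin in noise standard deviations, and $\kappa$ is an explicit function that decreases from $1/2$ at $0$ to $0$ at $2/\pi$. This covers the binary, Weston–Watkins and Crammer–Singer losses. The Lee–Lin–Wahba loss with three or more classes incurs an additional tail term. The exponent is optimal among procedures that use only the scores beyond the margin. When $\delta/\sqrt{\log n}$ is a constant above $\sqrt2$, no estimator of any kind is uniformly consistent, already for the binary $L_1$-norm SVM without intercept. We also give intervals that hold simultaneously along the $L_1$ solution path, and inference on selected features for normal classes.

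*Key words and phrases:* Analytic continuation, confidence interval, hinge loss, $L_1$-norm, multi-category classification, solution path.

## 1. Introduction

Wang and Shen (2006) computed the solution path of the $L_1$-norm multi-category SVM (L1MSVM) in order to choose its tuning parameter when the number of features $p$ far exceeds the sample size $n$. The path lists the candidate classifiers but does not say how accurate they are. For that they computed five more paths, on cross-validation folds. Those paths consist of different classifiers, and transferring their errors to the final one needs a stability property that feature selection may lack. This leaves a basic question: can the generalization error of the fitted SVM be determined from the fit itself, whatever the dimension?

The classical answers are one-sided. The fraction of support vectors bounds the leave-one-out error (Vapnik (1998)), with refinements by Vapnik and Chapelle (2000) and Joachims (2000). Hanneke and Kontorovich (2026) give a sharp upper bound in the separable case. Closest to our work are Campi and Garatti (2021, 2023), who showed that the fraction of support vectors estimates the probability of *violating the margin* from both sides, in any dimension; see also Calafiore (2026). For misclassification this is again only an upper bound, and the gap does not vanish as $n$ grows.

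Consistent single-fit estimates are known under more structure. Approximate leave-one-out theory treats smooth losses (Rad and Maleki (2020), Lin et al. (2026)). Bellec (2022) assumes Gaussian features, a differentiable loss and bounded $p/n$. Park and Lee (2026) treat logistic models, and Tan and Bellec (2026) treat iterates of primal–dual algorithms in regression. The multi-class formulas of Loureiro et al. (2021) concern a known Gaussian mixture with $p$ proportional to $n$.

We assume only that the features contain some additive Gaussian noise. The signal and its relation to the labels are arbitrary. We obtain a confidence interval for the generalization error whose length is $n^{-1/2+o(1)}$ whenever the margin is $o(\sqrt{\log n})$ noise standard deviations wide. For the Lee–Lin–Wahba loss with $k\ge3$ classes, the target includes a tail probability. There is no condition on $p$, sparsity, curvature or stability. To our knowledge, no earlier estimate of the error of an SVM is known to be even consistent in this generality.

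The method uses the observations that the SVM ignores. We first show that the distribution of the training scores beyond the margin is not overfitted at all. Gaussian noise makes the distribution of the test scores analytic, so it can be continued from the margin back to the decision boundary. We then determine the exact polynomial cost of this continuation. The first step combines the stopping-set argument of stochastic geometry (Zuyev (1999), Baldin and Reiß (2016)) with Campi and Garatti's comparison of sample sizes. For complex-analytic bounds of the kind used in the second, see Polyanskiy and Wu (2019) and Trefethen (2020).

Section 2 sets out the model and the distribution-free inequality. Section 3 gives the interval, the lower bounds, and the version for a whole path. Section 4 treats normal classes and selected features, and Section 5 concludes. Proofs are in the Appendix.

## 2. Methodology

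Let $z_i=(x_i,y_i)$, $i=1,\ldots,n$, $n\ge2$, be independent draws from a distribution $P$ on $\mathbb R^p\times\{1,\ldots,k\}$. The decision functions are $f_c(x)=w_c^Tx+b_c$ with $\sum_cf_c=0$. The fit $\hat f$ minimizes

$$\sum_{i=1}^nL(f,z_i)+J(f).\tag{2.1}$$

The loss is that of Lee, Lin and Wahba (2004),

$$L(f,z)=\sum_{c\ne y}[f_c(x)+1]_+,\tag{2.2}$$

or that of Weston and Watkins (1999) or of Crammer and Singer (2001),

$$L(f,z)=\sum_{c\ne y}[1-f_y(x)+f_c(x)]_+\quad\text{or}\quad\max_{c\ne y}\,[1-f_y(x)+f_c(x)]_+.\tag{2.3}$$

For $k=2$ all three are the hinge loss, up to scaling.

The penalty $J$ is any proper closed convex function of the coefficients, chosen without looking at the data. For L1MSVM it is $\lambda\sum_c\|w_c\|_1$, or the indicator of the constraint $\sum_c\|w_c\|_1\le s$. We assume that the minimum is attained for every finite sample, as it is for L1MSVM, which is a linear program. Among several minimizers, $\hat f$ is the one whose coefficients have least Euclidean norm.

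We write $\Pr$ for probability over the training sample. The symbol $P$ refers to a new observation $(X,Y)$ with the fit held fixed, and $P_n$ is the empirical distribution. The target is

$$\operatorname{Err}(\hat f)=P\Big(\hat f_Y(X)\le\max_{c\ne Y}\hat f_c(X)\Big).$$

Let $R(f)$ be the set of $z$ at which every hinge has a strictly negative argument. Thus $R(f)=\{f_c(x)<-1\text{ for all }c\ne y\}$ for (2.2), and $R(f)=\{f_y(x)-f_c(x)>1\text{ for all }c\ne y\}$ for (2.3). Observations in $R(\hat f)$ are *non-support vectors*, and the rest are *support vectors*. The path algorithm of Wang and Shen (2006) already tracks these signs.

**Theorem 1.** *The following hold for every $P$, $p$, $k$ and $J$.*

*(a) The support vectors determine $\hat f$. Given their indices and values, the non-support vectors are independent with common distribution $P(\cdot\mid R(\hat f))$.*

*(b) Let $V(f,z)$ be any measurable real function, and let $A_v=\{z\in R(\hat f):V(\hat f,z)>v\}$. For all $t>0$,*

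$$\Pr\Big(\sup_v|P_n(A_v)-P(A_v)|>4\sqrt{t/n}\Big)\le4e^{-t}.\tag{2.4}$$

Up to constants, (2.4) is the bound for an independent test sample of size $n$. It concerns only $R(\hat f)$, however, which contains no misclassified point. To reach the decision boundary we assume in Section 3 that

$$X=U+\Sigma_0^{1/2}\xi,\qquad\xi\sim N(0,I_p)\text{ independent of }(U,Y).\tag{2.5}$$

The distribution of $(U,Y)$ is arbitrary and unknown. The matrix $\Sigma_0$ is known and may be singular. It need only be a lower bound on the noise covariance, since any excess can be absorbed into $U$. For example, (2.5) holds with $\Sigma_0=\sigma^2I$ for arbitrary expression levels measured with independent normal errors of variance at least $\sigma^2$.

## 3. Generalization Error

### 3.1. Algorithm

We drop the hats on the fitted functions and coefficients. Let $\mathcal S$ be the class of survival functions

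$$S(v)=\int\Phi(u-v)\,\nu(du),$$

where $\Phi$ is the standard normal distribution function and $\nu$ is any probability measure on $\mathbb R$. The algorithm takes a tolerance $\varepsilon$.

**Step 1.** *Find a direction of improvement for each class.*

Put $v_{yc}=-w_c$ for (2.2), and $v_{yc}=w_y-w_c$ for (2.3). Let $d_y$ be the point nearest the origin in the convex hull of $\{\Sigma_0^{1/2}v_{yc}:c\ne y\}$, and let $\rho=\min_y\|d_y\|_2$. If $\rho=0$, set $\delta=\infty$, $\tau=0$ and $V=0$, and report $[0,1]$. Otherwise put $a_y=\Sigma_0^{1/2}d_y/\|d_y\|_2$, so that $v_{yc}^Ta_y\ge\rho$ for all $c\ne y$.

**Step 2.** *Measure depth along that direction.*

For (2.3), put

$$V(x,y)=\min_{c\ne y}\frac{f_y(x)-f_c(x)}{(w_y-w_c)^Ta_y},\qquad\delta=\frac1\rho,\qquad\tau=0.$$

For (2.2), choose a cap $B\ge0$, which may be a function of $\hat f$, and put

$$V(x,y)=\min_{c\ne y}\min\Big\{\frac{f_y(x)-f_c(x)}{(w_y-w_c)^Ta_y},\ \frac{B-f_c(x)}{-w_c^Ta_y}\Big\},\qquad\delta=\frac{B+1}\rho,$$

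$$\tau=P\Big(f_Y(X)>\max_{c\ne Y}f_c(X)\ge B\Big).$$

The denominators are positive by Step 1 and the zero-sum constraint. The quantity $\tau$ is used only in the analysis. When $k=2$ we take $B=0$, which gives $\tau=0$.

**Step 3.** *Record the depths beyond the margin.*

Compute $S_n(v)=n^{-1}\#\{i:V(z_i)>v\}$ for $v\ge\delta$.

**Step 4.** *Continue to the decision boundary.*

Report $[E_-,E_+]$, where $E_-$ and $E_+$ are the infimum and supremum of

$$1-S(0)\quad\text{over}\quad\Big\{S\in\mathcal S:\ \sup_{v\ge\delta}|S(v)-S_n(v)|\le\varepsilon\Big\}.\tag{3.1}$$

If this set is empty, put $E_-=E_+=1$.

Step 4 consists of two linear programs over measures $\nu$ on the line. By monotonicity the band reduces to at most $2n+2$ inequalities, whatever $p$ and $k$ are. Nothing is refitted.

To state the length of the interval, define

$$\psi(t)=\frac{t+\arctan t-t^2\operatorname{arccot}t}{\pi},\qquad\kappa(\theta)=\sup_{t\ge0}\{\psi(t)-\theta t\}.\tag{3.2}$$

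The function $\kappa$ is continuous. It decreases from $\kappa(0)=1/2$ to $\kappa(2/\pi)=0$, and is zero afterwards.

**Theorem 2.** *Assume (2.5), let $0<\alpha<1$, and take $\varepsilon=4\sqrt{\log(4/\alpha)/n}$. Then*

$$\Pr\big(E_-\le\operatorname{Err}(\hat f)+\tau\le E_+\big)\ge1-\alpha,$$

*where $\tau=0$ if $k=2$ or the loss is (2.3). For every sample,*

$$E_+-E_-\le8\sqrt{\log(4/\alpha)}\;n^{-\kappa(\delta/\sqrt{\log n})}\le8\sqrt{\frac{\log(4/\alpha)}n}\,\exp\{\delta^{1/2}(\log n)^{3/4}\}.\tag{3.3}$$

Thus the length is $n^{-1/2+o(1)}$ when $\delta=o(\sqrt{\log n})$. It is polynomially small as long as $\delta\le\theta\sqrt{\log n}$ for a constant $\theta<2/\pi$.

**Remark A.** For $k=2$ and the loss (2.2), $\delta=(w_1^T\Sigma_0w_1)^{-1/2}$. Large coefficients, which weaken norm-based generalization bounds, therefore improve (3.3).

Simple conditions keep $\delta$ bounded for every $p$. Suppose that $\operatorname{Cov}(X)\preceq K\Sigma_0$ and that each class supplies at least $\beta n$ non-support vectors. By (2.4), outside an event of vanishing probability, both $P(f_1>1)$ and $P(f_1<-1)$ are at least $\beta/2$. Then $\operatorname{Var}f_1(X)\ge\beta$, so $\delta^2\le K/\beta$.

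**Remark B.** For (2.2) with $k\ge3$, $E_+$ is always an upper confidence bound for $\operatorname{Err}(\hat f)$. Its accuracy depends on the tail of the wrong-class scores. Suppose that $\rho$ is bounded below and $P(\max_{c\ne Y}f_c(X)\ge u)\le Ke^{-u^2/K}$ for $u\ge0$. For large $n$ take $B=\rho\sqrt{\log n}/16-1$. Then the length is $O(n^{-1/4})$, and $\tau=O(n^{-c})$ for some $c>0$.

### 3.2. Lower bounds

For $k=2$, the depths above $\delta$ are exactly the rescaled scores of the non-support vectors. Part (a) below shows that these scores cannot give a better exponent, even for a classifier fixed in advance. Part (b) shows that some restriction of order $\sqrt{\log n}$ on $\delta$ is needed by every method, including those that refit.

**Theorem 3.** *(a) Fix $\theta>0$ and $\gamma>0$, and let $\delta=\theta\sqrt{\log n}$. Let $V_1,\ldots,V_n$ be independent with survival function $S\in\mathcal S$. For all large $n$, every estimator $\hat S$ based on $\max(V_i,\delta)$, $i=1,\ldots,n$, satisfies*

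$$\sup_{S\in\mathcal S}\Pr\big(|\hat S-S(0)|\ge n^{-\kappa(\theta)-\gamma}\big)\ge\tfrac14.$$

*(b) Fix $\theta>\sqrt2$. Consider the binary $L_1$-norm SVM with loss (2.2), no intercept, $s=2$ and $p=2^n$. For all large $n$ there is a matrix $\Sigma_0$ of rank one with the following property. For every estimator $\hat E$ based on the whole training sample, some distribution satisfying (2.5) has*

$$\Pr\big(\delta=\theta\sqrt{\log n}\ \text{ and }\ |\hat E-\operatorname{Err}(\hat f)|\ge\tfrac15\big)\ge\tfrac1{12}.$$

In particular, the error of an SVM cannot be estimated in a completely distribution-free way. Gastpar et al. (2024) prove impossibility results in this spirit for general overparameterized learners.

### 3.3. Solution path

Take $J=\lambda\sum_c\|w_c\|_1$. By parametric linear programming, $\hat f_\lambda$ is piecewise constant in $\lambda$. When solutions are unique, the fits held on intervals of $\lambda$ are joints of the path in $s$. Fix a probability measure $\pi_0$ on $(0,\infty)$ in advance. Let $\hat f^{(1)},\ldots,\hat f^{(m)}$ be the distinct fits whose weight $\pi_l=\pi_0\{\lambda:\hat f_\lambda=\hat f^{(l)}\}$ is positive.

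**Corollary 1.** *Assume (2.5). Apply the algorithm to each $\hat f^{(l)}$ with $\varepsilon_l=6\sqrt{\log(4/(\alpha\pi_l))/n}$. With probability at least $1-\alpha$, the $l$th interval contains $\operatorname{Err}(\hat f^{(l)})+\tau_l$ for all $l$. On that event, the index $\hat l$ with the smallest upper endpoint satisfies*

$$\operatorname{Err}(\hat f^{(\hat l)})\le\min_l\Big\{\operatorname{Err}(\hat f^{(l)})+\tau_l+12\sqrt{\log\frac4{\alpha\pi_l}}\;n^{-\kappa(\delta_l/\sqrt{\log n})}\Big\}.$$

The weights are read off the computed path, so no prior bound on the number of joints is needed. One path serves for fitting, for tuning, and for assessing the tuned classifier.

## 4. Normal Classes and Selected Features

Suppose now that $X\mid Y=y\sim N(\mu_y,\Sigma_y)$, as in the simulation of Wang and Shen (2006). The means and the nonsingular covariances are unknown and otherwise unrestricted.

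Let $\Pi$ be an $r\times p$ matrix of rank $r\ge1$, determined by $\hat f$, whose row space contains $w_1,\ldots,w_k$. At most $k-1$ rows are needed for this. Further rows may pick out selected features, such as those with the largest coefficients. Put

$$G_y=N(\Pi\mu_y,\Pi\Sigma_y\Pi^T),\qquad R_y=\{\Pi x:(x,y)\in R(\hat f)\},\qquad q_y=G_y(R_y).$$

Suppose that class $y$ has $N_y\ge1$ non-support vectors, and let $\hat G_y$ be the empirical distribution of their projections. Let $\mathcal C_y$ consist of the nonsingular normal distributions $G$ with

$$\sup_A|G(A\mid R_y)-\hat G_y(A)|\le\varepsilon_y:=C_0\sqrt{\frac{r^2+\log(1/\alpha)}{N_y}}.$$

Here $A$ ranges over the sets $\{Q>0\}$, with $Q$ a polynomial of degree at most two.

**Theorem 4.** *There are absolute constants $C_0$ and $C$ such that the following holds for normal classes and each loss in (2.2)–(2.3). Conditionally on the support vectors and all labels, with probability at least $1-\alpha$, the set $\mathcal C_y$ contains $G_y$ and all its members are within total variation distance $C\varepsilon_y/q_y^2$ of $G_y$.*

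By (2.4), $q_y\ge N_y/n-4\sqrt{t/n}$ with probability at least $1-4e^{-t}$. Hence, for fixed $r$ and $N_y$ proportional to $n$, the diameter of $\mathcal C_y$ is $O_P(n^{-1/2})$ uniformly in $p$.

The distribution $G_y$ determines the $y$th row of the confusion matrix and the class means of the features included in $\Pi$. We thus obtain intervals for both, valid conditionally on the selection. Their lengths are of order $n^{-1/2}$, measured in standard deviations for the means. There is no factor $\log p$, and no observation is withheld from training.

## 5. Conclusions

An SVM does not overfit beyond its margin, in any dimension. Under Gaussian feature noise this determines its generalization error at nearly the parametric rate, provided the margin is $o(\sqrt{\log n})$ noise standard deviations wide. For the loss (2.2) with $k\ge3$ we obtain a polynomial rate under a tail condition, and the parametric rate for normal classes that each have a fixed share of non-support vectors.

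We have not studied the intervals numerically, and the nonparametric interval may be wide at the sample sizes of microarray studies. The constant $2/\pi$ is the exact threshold for polynomial rates from the scores beyond the margin. For unrestricted estimators, our results place the threshold between $2/\pi$ and $\sqrt2$, and its value remains open.

## Appendix

**Proof of Theorem 1.** Write $\hat f(D)$ for the fit to a finite sample $D$, always with the same $J$. We first show that

$$\text{if every point of }D'\text{ lies in }R(f),\text{ then }\ \hat f(D\cup D')=f\iff\hat f(D)=f.\tag{A.1}$$

The losses of the points of $D'$ vanish in a neighborhood of $f$, so the two convex objectives coincide there. Hence $f$ minimizes one if and only if it minimizes the other, and then the two sets of minimizers coincide near $f$. A point has least norm in a convex set if and only if it has least norm locally. This proves (A.1).

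*Conditional law.* Fix $I\subset\{1,\ldots,n\}$ and put $f_I=\hat f((z_i)_{i\in I})$. By (A.1), $I$ is the index set of the support vectors if and only if

$$z_i\notin R(f_I)\ \text{ for }i\in I,\qquad z_i\in R(f_I)\ \text{ for }i\notin I,\tag{A.2}$$

and in that case $\hat f=f_I$. Given $(z_i)_{i\in I}$, the second condition is a product event in the other observations. This proves (a).

*Number of non-support vectors.* Let $N$ be this number and put $q=P(R(\hat f))$. For $j\ge0$, let $\mu_j(A)$ be the probability that a sample of size $j$ consists only of support vectors and has $q\in A$. By (A.2), a sample of size $m$ has $j$ support vectors and $q\in du$ with probability $\binom mju^{m-j}\mu_j(du)$. Therefore

$$\sum_{j=0}^m\binom mj\int u^{m-j}\mu_j(du)=1\qquad\text{for all }m\ge0.$$

Let $r$ be a positive integer. Using this identity with $m=n+r$, and with $m=n-r$ if $r\le n$, we get for a sample of size $n$

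$$E\Big[q^r\prod_{l=1}^r\frac{n+l}{N+l}\Big]\le1,\qquad E\Big[1\{N\ge r\}\,q^{-r}\prod_{l=0}^{r-1}\frac{N-l}{n-l}\Big]\le1.$$

Here $q>0$ almost surely on $\{N\ge1\}$. The first product is at least $(n/(N+r))^r$, and the second is at least $((N-r)/n)^r$. By Markov's inequality, with probability at least $1-2e^{-t}$,

$$qe^{-t/r}\le\frac{N+r}n\qquad\text{and}\qquad\frac{N-r}n\,e^{-t/r}\le q.$$

The second inequality is trivial when $N<r$. Together they give $|q-N/n|\le t/r+r/n$. We may assume $t\ge1$, since otherwise (2.4) is trivial. Taking $r=\lceil\sqrt{nt}\rceil$ gives $|q-N/n|\le3\sqrt{t/n}$.

*Uniform bound.* For $N$ independent, identically distributed real variables, the empirical distribution function is uniformly within $\sqrt{t/(2N)}$ of the true one with probability at least $1-2e^{-t}$ (Massart (1990)). By (a), this applies conditionally to the values of $V$ at the non-support vectors. Hence, with probability at least $1-4e^{-t}$,

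$$\sup_v|P_n(A_v)-P(A_v)|\le\frac{\sqrt{Nt/2}}n+\Big|\frac Nn-q\Big|\le4\sqrt{t/n}.$$

This also covers $N=0$. ∎

Differentiation of (3.2) gives

$$\psi'(t)=\frac2\pi(1-t\operatorname{arccot}t)=\frac1\pi\int_{-1}^1\frac{\omega^2\,d\omega}{\omega^2+t^2},\qquad\psi(t)=\frac{t\psi'(t)}2+\frac{\arctan t}\pi.\tag{A.3}$$

So $\psi$ is strictly concave and increases from $0$ to $1/2$, while $\psi'$ decreases from $2/\pi$ to $0$. The properties of $\kappa$ stated after (3.2) follow. Since $\psi'(t)\le2/(3\pi t^2)$, we have $\psi(t)\ge1/2-2/(3\pi t)$, and therefore

$$\kappa(\theta)\ge\tfrac12-\sqrt{8\theta/(3\pi)}\ge\tfrac12-\sqrt\theta.\tag{A.4}$$

We use two standard facts about the upper half-plane (Garnett (1981), Chapter II). The log-modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Conversely, the Poisson integral of a bounded real function is the log-modulus of a bounded analytic function. Below, $\varphi$ is the standard normal density.

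**Lemma 1.** *Let $S_1,S_2\in\mathcal S$, $\Lambda>0$, $\delta>0$ and $A\ge1$. If $|S_1-S_2|\le Ae^{-\Lambda/2}$ on $[\delta,\infty)$, then*

$$|S_1(0)-S_2(0)|\le A\exp\{-\Lambda\kappa(\delta/\sqrt\Lambda)\}.$$

**Proof.** Put $\theta=\delta/\sqrt\Lambda$. The claim is trivial if $\theta\ge2/\pi$. Otherwise choose $t>0$ with $\psi'(t)=\theta$.

We have $S_1-S_2=H*\varphi$, where $H(u)=(\nu_1-\nu_2)((u,\infty))$ satisfies $|H|\le1$. Hence $F(\zeta)=(S_1-S_2)(\delta+\sqrt\Lambda\,\zeta)$ is entire, and

$$|F(\zeta)|\le\exp\{\Lambda(\operatorname{Im}\zeta)^2/2\}.$$

On the upper half-plane define

$$M(\zeta)=\frac1\pi\int_{-1}^1\frac{\omega\,d\omega}{\zeta-\omega}=\frac1\pi\int_{-1}^1\frac{\omega^2\,d\omega}{\zeta^2-\omega^2}.$$

This function extends continuously to the real line except at $\pm1$. By the first expression, $-\operatorname{Im}M$ is the Poisson integral of $\omega1\{|\omega|<1\}$. Thus $|\operatorname{Im}M|\le1$, and $\operatorname{Im}M(\omega)=-\omega$ for real $|\omega|<1$. By the second expression, $M(\omega)>0$ for real $|\omega|>1$, and $M(it)=-\theta$.

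It follows that $F\circ M$ is bounded and analytic. Its boundary log-modulus is at most $\log A+\Lambda\omega^2/2$ for $|\omega|<1$, and at most $\log A-\Lambda/2$ for $|\omega|>1$. Taking the Poisson integral at $it$ and using (A.3),

$$\log|F(-\theta)|\le\log A+\Lambda\Big(\frac{t\theta}2-\frac{\arctan t}\pi\Big)=\log A-\Lambda\{\psi(t)-t\theta\}.$$

Finally, $\psi(t)-t\theta=\kappa(\theta)$ and $F(-\theta)=S_1(0)-S_2(0)$. ∎

**Proof of Theorem 2.** If $\rho=0$, the interval $[0,1]$ covers and satisfies (3.3). Fix a fit with $\rho>0$. Steps 1 and 2 give

$$V(x+ua_y,y)=V(x,y)+u,\qquad\{V>\delta\}\subset R(\hat f),\qquad P(V\le0)=\operatorname{Err}(\hat f)+\tau.$$

For the inclusion, note that $V>\delta$ implies $f_y-f_c>\delta\rho=1$ under (2.3), and $B-f_c>\delta\rho=B+1$ under (2.2).

Put $e_y=d_y/\|d_y\|_2$ and $g=e_Y^T\xi$. Then $g$ is standard normal and independent of $(U,Y,\xi-ge_Y)$, and hence of $(X-ga_Y,Y)$. Since

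$$V(X,Y)=V(X-ga_Y,Y)+g,$$

the function $S^*(v)=P(V>v)$ belongs to $\mathcal S$.

By (2.4) with $t=\log(4/\alpha)$, $S^*$ is feasible in (3.1) with probability at least $1-\alpha$. This proves coverage. Any two feasible functions differ by at most $2\varepsilon$ on $[\delta,\infty)$. Lemma 1 with $\Lambda=\log n$ and $A=2\varepsilon\sqrt n$ gives the first bound in (3.3), and (A.4) gives the second. ∎

**Proof of Corollary 1.** Let $\Delta_\lambda$ be the supremum in (2.4) for $\hat f_\lambda$, and put $T_\lambda=n\Delta_\lambda^2/16$. By (2.4), $T_\lambda$ is stochastically at most $\log4$ plus a standard exponential variable, so $Ee^{T_\lambda/2}\le4$. Fubini's theorem and Markov's inequality give

$$\int e^{T_\lambda/2}\,\pi_0(d\lambda)\le4/\alpha$$

with probability at least $1-\alpha$. The integrand is constant on $\{\lambda:\hat f_\lambda=\hat f^{(l)}\}$. On that set, therefore, $T_\lambda\le2\log(4/(\alpha\pi_l))$ and $\Delta_\lambda\le\varepsilon_l$. So all the intervals cover.

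The error of $\hat f^{(\hat l)}$ is then at most its upper endpoint, which is at most the $l$th upper endpoint for every $l$. Lemma 1 with $A=2\varepsilon_l\sqrt n$ bounds the length of the $l$th interval and completes the proof. ∎

**Proof of Theorem 3(a).** Put $\Lambda=\log n$. Choose $0<\theta_1<\theta_2<\min(\theta,2/\pi)$ with $\kappa(\theta_1)<\kappa(\theta)+\gamma$. Positive constants $c,C$ may depend on $\theta_1,\theta_2$ and may change from line to line. We construct two members of $\mathcal S$ that are hard to distinguish above $\delta$ but differ at $0$.

*A function vanishing on a half-line.* Let $O$ be analytic on the upper half-plane, with $\log|O|$ the Poisson integral of $-\Lambda\min(\omega^2,1)/2$. Normalize it to be positive on the imaginary axis, so that $O(-\bar\zeta)=\overline{O(\zeta)}$. The boundary function is even and nonincreasing in $|\omega|$. With (A.3), this gives

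$$|O(\omega+it)|\le O(it)=e^{-\Lambda\psi(t)}.$$

Define

$$G(\zeta)=\frac{O(\zeta)}{(1-i\zeta)^3},\qquad h(x)=\frac1{2\pi}\int_{\mathbb R}G(\omega)e^{-i\Lambda\omega x}\,d\omega.$$

Then $h$ is real and continuously differentiable. Moving the contour to $\operatorname{Im}\zeta=t$ gives

$$|h(x)|\le\exp\{\Lambda(tx-\psi(t))\}\qquad\text{for all }t\ge0.\tag{A.5}$$

Letting $t\to\infty$ shows that $h=0$ on $(-\infty,0)$, and by continuity $h=h'=0$ on $(-\infty,0]$. For $t>0$, Fourier inversion gives

$$\Lambda\int_0^\infty h(x)e^{-\Lambda tx}\,dx=\frac{e^{-\Lambda\psi(t)}}{(1+t)^3}.\tag{A.6}$$

*A point where it is large.* Let $\psi'(t_j)=\theta_j$, and fix $t\in(t_2,t_1)$. Apply (A.5) with $t_1$ on $[0,\theta_1]$, and with $t_2$ on $[\theta_2,\infty)$. These two ranges contribute to (A.6) at most

$$C\exp\{-\Lambda(\psi(t_j)+\theta_j(t-t_j))\},\qquad j=1,2.$$

By strict concavity, both are $o(e^{-\Lambda\psi(t)})$. So for large $n$ there is $x_0\in[\theta_1,\theta_2]$ with

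$$|h(x_0)|\ge c\Lambda^{-1}e^{-\Lambda(\psi(t)-t\theta_1)}\ge c\Lambda^{-1}n^{-\kappa(\theta_1)}.\tag{A.7}$$

*Truncation.* Define $h_1$ like $h$, but integrating only over $[-1,1]$. Since $|O(\omega)|=n^{-1/2}$ for $|\omega|>1$,

$$|h-h_1|+\Lambda^{-1}|h'-h_1'|\le Cn^{-1/2}.$$

Put $h_2(x)=h_1(x)(\sin x/x)^2$. As $\kappa(\theta_1)<1/2$ and $x_0<1$, the lower bound $c\Lambda^{-1}n^{-\kappa(\theta_1)}$ in (A.7) also holds for $|h_2(x_0)|$. Moreover,

$$|h_2(x)|+|h_2'(x)|\le\frac{C\Lambda n^{-1/2}}{1+x^2}\qquad\text{for }x\le0.\tag{A.8}$$

*Deconvolution.* The function $h_2$ has the same integral form as $h$, with $G$ replaced by a function $G_2$. This $G_2$ is the convolution of $G1_{[-1,1]}$ with the triangular density on $[-2/\Lambda,2/\Lambda]$. It is supported in $[-2,2]$ and satisfies

$$|G_2(\omega)|+\Lambda^{-1}|G_2'(\omega)|\le Ce^{-\Lambda\omega^2/2}.$$

Put

$$H(v)=\frac1{2\pi}\int G_2(\omega)\,e^{\Lambda\omega^2/2}\,e^{i\sqrt\Lambda\,\omega(v-\delta)}\,d\omega.$$

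Then $H$ is real, vanishes at $\pm\infty$, and satisfies $(H*\varphi)(v)=h_2((\delta-v)/\sqrt\Lambda)$. By the Cauchy–Schwarz inequality and Plancherel's theorem,

$$\|H'\|_1\le C\|(1+|v-\delta|)H'\|_2\le\Lambda^C.$$

*Two hypotheses.* Let $\eta=\Lambda^{-C_1}$, where the constant $C_1$ is large enough that $\eta\|H'\|_1\le1/2$. Let $\nu_\pm$ have the probability densities

$$\frac{1-\eta\|H'\|_1}{\pi(1+(v-\delta)^2)}+\eta\,\big(|H'(v)|\mp H'(v)\big).$$

The corresponding $S_\pm\in\mathcal S$ satisfy

$$S_+(v)-S_-(v)=2\eta\,h_2\big((\delta-v)/\sqrt\Lambda\big),$$

and both have densities at least $c/(1+(v-\delta)^2)$.

By (A.8), the chi-squared divergence between the two distributions of $\max(V,\delta)$, including the atom at $\delta$, is at most $C\eta^2\Lambda^4/n$. This is at most $1/(2n)$ if $C_1$ is large. By Pinsker's inequality, the two censored samples are within total variation distance $1/2$.

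At $v_0=\delta-\sqrt\Lambda x_0\ge0$, the survival functions differ by at least $c\eta\Lambda^{-1}n^{-\kappa(\theta_1)}$. For large $n$ this exceeds $2n^{-\kappa(\theta)-\gamma}$. Replace $V$ by $V-v_0$ under both hypotheses, which moves this difference to $0$. The total variation distance does not increase, because $\max(V-v_0,\delta)$ is a function of $\max(V,\delta)$. Every estimator therefore errs by at least half the difference, with probability at least $1/4$, under one of the two hypotheses. ∎

**Proof of Theorem 3(b).** Code the labels as $\pm1$. The fit minimizes $\sum_i[1-y_iw^Tx_i]_+$ subject to $\|w\|_1\le1$. Put $\sigma=1/(\theta\sqrt{\log n})$, and fix $a\in(0,1)$ with $(1-a)\theta>\sqrt2$.

Under $P_0$, let $Y,\epsilon_1,\ldots,\epsilon_p$ be independent random signs, let $g$ be an independent standard normal variable, and put

$$X_j=aY\epsilon_j+\sigma g,\qquad j=1,\ldots,p.$$

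Define $P_j$ in the same way, except that $\epsilon_j=1$. All these distributions satisfy (2.5) with $\Sigma_0=\sigma^2\mathbf 1\mathbf 1^T$.

Call feature $j$ *perfect* if $\epsilon_{ij}=1$ for all $i\le n$. Let $\mathcal E$ be the event that exactly one feature is perfect, that $\sum_iy_ig_i>0$, and that $\sigma\max_i|g_i|<1-a$. Then

$$P_0^n(\mathcal E)=(1-2^{-n})^{p-1}\big(\tfrac12-o(1)\big)>\tfrac16$$

for large $n$. Under $P_0^n$ each feature is perfect with probability $1/p$. Hence $P_0^n$ and $p^{-1}\sum_jP_j^n$ coincide on $\mathcal E$.

On $\mathcal E$ every hinge is active throughout the feasible set, so the objective is

$$n-\sum_jw_j\Big(a\sum_i\epsilon_{ij}+\sigma\sum_iy_ig_i\Big).$$

Its unique minimizer is the coordinate vector of the perfect feature. Thus $\delta=1/\sigma=\theta\sqrt{\log n}$.

The error of this fit is $1/2$ under $P_0$. Under $P_j$ the perfect feature is $j$, and the error is $\Phi(-a/\sigma)$, which tends to $0$. For large $n$ no number is within $1/5$ of both. The probabilities of failing on $\mathcal E$ under $P_0^n$ and under the mixture therefore add up to more than $1/6$. So one of $P_0,\ldots,P_p$ has the stated property. ∎

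**Proof of Theorem 4.** Whether $(x,y)$ lies in $R(\hat f)$ depends on $x$ only through $\Pi x$. By Theorem 1(a), the projected non-support vectors of class $y$ are conditionally independent with distribution $G_y(\cdot\mid R_y)$.

For a class of sets of VC dimension $v$ and a sample of size $N$, the uniform deviation is at most $C\sqrt{(v+t)/N}$ with probability at least $1-e^{-t}$ (Devroye and Lugosi (2001)). The sets $\{Q>0\}$ have VC dimension at most $(r+1)(r+2)/2\le3r^2$. So $G_y\in\mathcal C_y$ with conditional probability at least $1-\alpha$, for a suitable $C_0$.

On this event we bound the diameter by the anti-concentration idea of Daskalakis et al. (2018). A polynomial $Q\not\equiv0$ of degree at most two in a nonsingular normal vector satisfies

$$\operatorname{Prob}(|Q|\le u\|Q\|_2)\le Cu^{1/2},\qquad\|Q\|_m\le m\|Q\|_2\quad(m\ge1);\tag{A.9}$$

see Carbery and Wright (2001) and Janson (1997, Chapter 5). We may assume that $\varepsilon_y/q_y^2$ is below a small absolute constant, since otherwise the claim is trivial.

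Take $G\in\mathcal C_y$ and put

$$Q=\log\frac{dG}{dG_y}-\log\frac{G(R_y)}{q_y}.$$

This is a polynomial of degree at most two, and $e^Q$ is the density ratio of the two conditional distributions on $R_y$. Their total variation distance is attained on $\{Q>0\}$, so it is at most $2\varepsilon_y$. With expectations under $G_y$, this says that $E(|e^Q-1|\mid R_y)\le4\varepsilon_y$.

Markov's inequality now gives $G_y(|Q|\le16\varepsilon_y)\ge q_y/2$. By the first inequality in (A.9), $\|Q\|_2\le C\varepsilon_y/q_y^2$. By the second,

$$E|e^Q-1|\le\sum_{m\ge1}(e\|Q\|_2)^m\le C\varepsilon_y/q_y^2.$$

Finally, $dG/dG_y=e^Q/Ee^Q$, so the total variation distance between $G$ and $G_y$ is at most $E|e^Q-1|$. ∎

## References

Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* **126**, 3716-3732.

Bellec, P. C. (2022). Observable adjustments in single-index models for regularized M-estimators with bounded p/n. arXiv:2204.06990.

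Calafiore, G. C. (2026). Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification. arXiv:2609.01355.

Campi, M. C. and Garatti, S. (2021). A theory of the risk for optimization with relaxation and its application to support vector machines. *J. Mach. Learn. Res.* **22**(288), 1-38.

Campi, M. C. and Garatti, S. (2023). Compression, generalization and learning. *J. Mach. Learn. Res.* **24**(339), 1-74.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8**, 233-248.

Crammer, K. and Singer, Y. (2001). On the algorithmic implementation of multiclass kernel-based vector machines. *J. Mach. Learn. Res.* **2**, 265-292.

Daskalakis, C., Gouleakis, T., Tzamos, C. and Zampetakis, M. (2018). Efficient statistics, in high dimensions, from truncated samples. *Proceedings of the 59th IEEE Symposium on Foundations of Computer Science*.

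Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Garnett, J. B. (1981). *Bounded Analytic Functions*. Academic Press, New York.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. *International Conference on Learning Representations*.

Hanneke, S. and Kontorovich, A. (2026). Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press, Cambridge.

Joachims, T. (2000). Estimating the generalization performance of an SVM efficiently. *Proceedings of the 17th International Conference on Machine Learning*.

Lee, Y., Lin, Y. and Wahba, G. (2004). Multicategory support vector machines: theory and application to the classification of microarray data and satellite radiance data. *J. Amer. Statist. Assoc.* **99**, 67-81.

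Lin, H., Liu, S., Maleki, A., Mirrokni, V., Shang, C., Woodruff, D. P., Yang, H. and Zhang, W. (2026). On the accuracy of approximate leave-one-out with blockwise nonsmooth regularization in high-dimensions. arXiv:2610.27502.

Loureiro, B., Sicuro, G., Gerbelot, C., Pacco, A., Krzakala, F. and Zdeborová, L. (2021). Learning Gaussian mixtures with generalised linear models: precise asymptotics in high-dimensions. arXiv:2106.03791.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18**, 1269-1283.

Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rad, K. R. and Maleki, A. (2020). A scalable estimate of the out-of-sample prediction error via approximate leave-one-out cross-validation. *J. Roy. Statist. Soc. Ser. B* **82**, 965-996.

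Tan, K. and Bellec, P. C. (2026). Generalization error estimation for primal–dual algorithms in non-smooth regression. arXiv:2608.13870.

Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. *BIT* **60**, 901-915.

Vapnik, V. (1998). *Statistical Learning Theory*. Wiley, New York.

Vapnik, V. and Chapelle, O. (2000). Bounds on error expectation for support vector machines. *Neural Comput.* **12**, 2013-2036.

Wang, L. and Shen, X. (2006). Multi-category support vector machines, feature selection and solution path. *Statist. Sinica* **16**, 617-633.

Weston, J. and Watkins, C. (1999). Support vector machines for multi-class pattern recognition. *Proceedings of the Seventh European Symposium on Artificial Neural Networks*.

Zuyev, S. (1999). Stopping sets: Gamma-type results and hitting properties. *Adv. in Appl. Probab.* **31**, 355-366.
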